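# Every polynomial rate of vanishing relative error for the right tail of a sum of correlated lognormals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\alpha(b)$ be the probability that a sum of $d\ge2$ correlated lognormals, with fixed parameters, exceeds $b$. Estimators whose relative error vanishes as $b\to\infty$ are known. We determine how fast it can vanish at bounded cost. For a nonsingular covariance matrix, every $b\ge2$ and every $K\ge1$, we construct an unbiased estimator whose relative error is at most $b^{-K}$ with probability one. It takes $O(K^{3(d-1)})$ real operations, uniformly in $b$ and including all set-up. For a singular nonzero covariance matrix the same holds when $b$ is large and $K\le c\log b$. Conversely, in the nonsingular case, no algorithm achieves every power of $1/b$ with a bounded expected number of arithmetic operations, comparisons, uniform draws and evaluations of $\exp$, $\log$, the normal distribution function and its inverse. Both results rest on an expansion of $\alpha(b)$ to all orders.

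**Keywords:** correlated lognormals, rare-event simulation, vanishing relative error, importance sampling, control variates, asymptotic expansion.

## 1 Introduction

Let $\mathbf Y\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$ in $\mathbb R^d$, $X_i=e^{Y_i}$ and $S_d=X_1+\dots+X_d$. We study the estimation of $\alpha(b)=\mathbb P(S_d>b)$, which measures, for example, the risk of a short position in a Black–Scholes portfolio. The parameters $d,\boldsymbol\mu,\boldsymbol\Sigma$ are fixed throughout.

An unbiased estimator $Z(b)$ has *vanishing relative error* if $\operatorname{Var}Z(b)/\alpha(b)^2\to0$ as $b\to\infty$ (Juneja, 2007). A rate of convergence is meaningful only if work is counted, including all preparation that depends on $b$. We therefore take an *algorithm* to be a decision tree that receives $b$ and may use real constants not depending on $b$. A step is one of the following:

- an exact arithmetic operation, or a comparison with a two-way branch;
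- an evaluation of $\exp$, $\log$, the standard normal distribution function $\Phi$, or $\Phi^{-1}$;
- a draw of an independent uniform variable on $(0,1)$.

The *cost* is the number of steps taken.

The main theorem of Asmussen, Blanchet, Juneja and Rojas-Nandayapa (2011) gives an estimator with vanishing relative error, called ISVE. Kortschak and Hashorva (2013) obtained the same property for a modification of the estimator of Asmussen and Kroese (2006), and allowed parameters that vary with $b$. Neither theorem gives a rate. Botev, Salomone and Mackinlay (2019) showed that ISVE can be misleading at moderate thresholds, and proposed a logarithmically efficient alternative whose variance can be estimated reliably. For i.i.d. heavy-tailed summands, Asmussen and Kortschak (2012, 2015) found error rates and improved them with Taylor control variates and importance sampling. On the analytic side, the first-order asymptotics of $\alpha(b)$ are due to Asmussen and Rojas-Nandayapa (2008), and the second-order term to Kortschak and Hashorva (2014). Barbe and McCormick (2008) give higher-order expansions for independent summands.

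We make three contributions. The first is an explicit expansion of $\alpha(b)$ to all orders, with a remainder bound uniform in the order (Theorem 1).

The second is our main result (Theorem 2). For nonsingular $\boldsymbol\Sigma$, $d\ge2$, and all $b\ge2$ and $K\ge1$, there is an estimator with
$$\mathbb EZ=\alpha(b),\qquad \Big|\frac Z{\alpha(b)}-1\Big|\le b^{-K}\ \text{ a.s.},\qquad \text{cost}\le CK^{3(d-1)}.$$
Singular nonzero matrices are covered for large $b$ and $K\le c\log b$. Thus every polynomial rate is available at bounded cost, and the guarantee applies to each replication. By contrast, the coefficient of variation of ISVE is eventually larger than $b^{-2}$, and it can decay like an arbitrarily small power at best (Proposition 3).

The third is a converse (Theorem 3). For nonsingular $\boldsymbol\Sigma$ and $d\ge2$, every algorithm of bounded expected cost, biased or not, has root mean square relative error at least some fixed power of $1/b$ for large $b$.

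We borrow the decomposition by the largest summand from Asmussen and Kroese, the conditioning from Kortschak and Hashorva, and the idea of Taylor control variates from Asmussen and Kortschak. The new steps are the expansion of a correlated sum to all orders, a correction that is unbiased and surely small without solving an equation exactly, and the lower bound.

Section 2 contains the expansion, Section 3 the estimators and Section 4 the lower bound. Section 5 gives comparisons and examples.

## 2 Tail Asymptotics to All Orders

Write $L=\log b$ and let $\varphi=\Phi'$. The positive constants $c,C,b_0$ depend only on $\boldsymbol\mu,\boldsymbol\Sigma$ and may change from line to line. They never depend on $b$, $m$ or $K$. We always take $b_0\ge e$. For a multi-index $k$ we use the usual notation $|k|$, $k!$ and $x^k$.

Suppose $\boldsymbol\Sigma\ne0$. If $Y_i-Y_j$ is constant, then $X_i+X_j$ is a single lognormal and we merge the two terms. If only one term remains, $\alpha(b)$ is explicit. So the following costs no generality, and it is automatic for nonsingular $\boldsymbol\Sigma$ with $d\ge2$.

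**Convention.** $d\ge2$, and $\operatorname{Var}(Y_i-Y_j)>0$ for $i\ne j$.

The largest summand is now a.s. unique, so
$$\alpha(b)=\sum_{j=1}^d\mathbb P(E_j),\qquad E_j=\{S_d>b,\ X_j>X_i\text{ for all }i\ne j\}\subset\{X_j>b/d\}.$$
Put $\sigma^2=\max_j\Sigma_{jj}$, $J=\{j:\Sigma_{jj}=\sigma^2\}$ and $\gamma=\sigma^{-2}\log d$. For $j\in J$, let $f_j$ be the density of $Y_j$, and set
$$Q_j(s)=\mathbb P(L-Y_j<s),\qquad p_j=Q_j(0)=\mathbb P(X_j>b)\le\alpha(b).$$
Mills' ratio gives, for $b\ge b_0$, $j\in J$ and $i\notin J$,
$$f_j(L)\le CLp_j,\qquad Q_j(\log d)\le Cb^\gamma p_j,\qquad \mathbb P(X_i>b/d)\le e^{-cL^2}\alpha(b).\tag{1}$$

For $j\in J$ and $i\ne j$ define
$$a_{ji}=1-\Sigma_{ij}/\sigma^2,\qquad V_i=Y_i-(1-a_{ji})Y_j,\qquad x_i=\exp(V_i-a_{ji}L).$$
The vector $\mathbf V=(V_i)_{i\ne j}$ is Gaussian, say $N(\boldsymbol\nu_j,\boldsymbol\Lambda_j)$, and is independent of $Y_j$. The convention implies $\Sigma_{ij}<(\Sigma_{ii}+\sigma^2)/2\le\sigma^2$, and therefore $0<a_{ji}\le2$. Let
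$$\kappa=\min_{j\in J,\ i\ne j}a_{ji}>0,$$
and fix an integer $m_0$ with $\kappa m_0>\gamma$. With $\mathbf a_j=(a_{ji})_{i\ne j}$ we have
$$\mathbb Ex^k=\exp\big(k\cdot\boldsymbol\nu_j+\tfrac12k^T\boldsymbol\Lambda_jk\big)\,b^{-k\cdot\mathbf a_j}.\tag{2}$$

For $|k|\ge1$ set
$$c_{j,k}(L)=\frac1{k!}\prod_{l=1}^{|k|-1}\Big(k\cdot\mathbf a_j-l-\frac{d}{dL}\Big)f_j(L).\tag{3}$$
This is $f_j(L)$ times a polynomial in $L$ of degree $|k|-1$, with leading coefficient $\sigma^{2-2|k|}/k!$. Finally, for an integer $m\ge1$, define
$$T_{j,m}(x)=p_j+\sum_{1\le|k|<m}c_{j,k}(L)x^k,\qquad A_{j,m}=\mathbb ET_{j,m}(x),\qquad A_m(b)=\sum_{j\in J}A_{j,m}.$$
These quantities are explicit by (2) and (3).

**Theorem 1.** *Under the convention, for all $m\ge1$ and $b\ge b_0$,*
$$|\alpha(b)-A_m(b)|\le e^{Cm^2}(Lb^{-\kappa})^m\alpha(b).$$

The proof uses two lemmas, which also drive the estimator. Fix $j\in J$ and drop it from the notation. Put $s=L-Y_j$ and
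$$\Gamma_x(s)=\log\Big(1+\sum_{i\ne j}x_ie^{a_is}\Big),\qquad r=r(x)=8d^2L\sum_{i\ne j}|x_i|.$$
Then
$$X_i/X_j=x_ie^{a_is},\qquad \log(S_d/b)=\Gamma_x(s)-s.\tag{4}$$
Writing $\Gamma_x^{\circ m}$ for the $m$-fold iterate, define
$$(s_-,s_+)=\begin{cases}\big(\Gamma_x^{\circ m}(0),\ \Gamma_x^{\circ m}(\log d)\big),&r\le1,\\ (-\infty,\ \log d),&r>1.\end{cases}\tag{5}$$

**Lemma 1.** *Let $b\ge b_0$. Given $x$, we have $\{s<s_-\}\subset E_j\subset\{s<s_+\}$. Moreover, every $y\in[Q(s_-),Q(s_+)]$ satisfies*
$$|y-T_m(x)|\le Cp\,\big(r^m+b^\gamma r^{m+m_0}\big).$$

*Proof.* **The bracket.** The event $E_j$ forces $s<\log d$, which proves the inclusions when $r>1$.

Let $r\le1$. For $s\le\log d$ we have $\sum_ix_ie^{a_is}\le r/(8L)$. Hence $X_j$ is the largest summand, and
$$0\le\Gamma_x(s)\le\frac1{8L}<\log d,\qquad 0\le\Gamma_x'(s)\le\frac r{4L}\le\frac14.$$
So $\Gamma_x$ has a unique fixed point $s(x)$ in $(-\infty,\log d]$, and (4) shows that $E_j=\{s<s(x)\}$. Monotonicity and contraction give
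$$0\le s_-\le s(x)\le s_+\le\frac1{8L},\qquad s_+-s_-\le\Big(\frac r{4L}\Big)^m\log d.$$
This proves the inclusions. For complex $|v|\le1/(2L)$ we have $|f(L-v)|\le Cf(L)\le CLp$. Since $Q'(v)=f(L-v)$, it follows that
$$Q(s_+)-Q(s_-)\le Cp\,r^m\qquad(r\le1).\tag{6}$$

**Analytic continuation.** Now let $r>0$ be arbitrary. For complex $t,s$ with $|t|\le2/r$ and $|s|\le1/(2L)$,
$$\sum_i|tx_ie^{a_is}|\le\frac e{16L}<\frac1{5L}.$$
Thus $|\Gamma_{tx}(s)|\le1/(4L)$ and $|\Gamma_{tx}'(s)|\le1/2$. The iterates from $0$ converge uniformly to a fixed point $s(tx)$, which is holomorphic in $|t|<2/r$. The function $Q$ is entire, and $|Q(v)|\le Cp$ for $|v|\le1/(2L)$. Cauchy's inequality therefore gives
$$Q(s(tx))=\sum_{n\ge0}h_n(x)t^n,\qquad |h_n(x)|\le Cp\,(r/2)^n.\tag{7}$$

**The coefficients.** The function $u=e^{-s(tx)}$ solves $u=1+t\psi(u)$, where $\psi(u)=-\sum_ix_iu^{1-a_i}$. Apply Lagrange's inversion formula to $u\mapsto Q(-\log u)$, whose derivative is $-f(L+\log u)/u$. It gives $h_0=p$ and, for $n\ge1$,
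$$h_n(x)=(-1)^{n-1}\sum_{|k|=n}\frac{x^k}{k!}\,\frac{d^{n-1}}{du^{n-1}}\Big[u^{n-1-k\cdot\mathbf a}f(L+\log u)\Big]_{u=1}.$$
Differentiating $u^qg(L+\log u)$ produces $u^{q-1}(qg+g')(L+\log u)$. Using this $n-1$ times yields $h_n(x)=\sum_{|k|=n}c_k(L)x^k$. Hence $T_m=\sum_{n<m}h_n$.

**Conclusion.** If $r\le1$, then (7) at $t=1$ gives $|Q(s(x))-T_m(x)|\le Cp\,r^m$, and (6) finishes the proof. If $r>1$, then (7) gives $|T_m(x)|\le Cp\,r^m$, while (1) gives $0\le y\le Cp\,b^\gamma\le Cp\,b^\gamma r^{m+m_0}$. □

For $\ell\ge1$ we have
$$r^\ell\le(8d^3L)^\ell\sum_ix_i^\ell.\tag{8}$$
Let $R_\ell$ be the expectation of the right-hand side.

**Lemma 2.** *With $c$ as in (1), for all $m\ge1$ and $b\ge b_0$,*
$$R_m+b^\gamma R_{m+m_0}+e^{-cL^2}\le e^{Cm^2}(Lb^{-\kappa})^m.$$

*Proof.* By (2), $R_\ell\le e^{C\ell^2}(Lb^{-\kappa})^\ell$. Also $(m+m_0)^2\le Cm^2$, and $b^\gamma(Lb^{-\kappa})^{m_0}$ is bounded by the choice of $m_0$. This handles the first two terms. For the third, use $\kappa mL\le cL^2+\kappa^2m^2/(4c)$. □

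*Proof of Theorem 1.* For $j\in J$, Lemma 1 applies to $y=\mathbb P(E_j\mid x)$. Taking expectations gives
$$|\mathbb P(E_j)-A_{j,m}|\le Cp_j(R_m+b^\gamma R_{m+m_0}).$$
For $j\notin J$, use the last bound in (1). Sum over $j$ and apply Lemma 2. □

## 3 Polynomially Vanishing Relative Error IS

We use $T_{j,m}(x)$ as a control variate and simulate only the remainder. Lemma 1 bounds that remainder by two powers of $r$. We therefore sample $\mathbf V$ from a mixture whose likelihood ratio cancels both powers.

**Algorithm 1** (order $m$)

1. For each $j\in J$, do the following.

   (a) Choose $\ell\in\{m,m+m_0\}$ and $i\ne j$ uniformly and independently. Sample $\mathbf V\sim N(\boldsymbol\nu_j+\ell\boldsymbol\Lambda_j\mathbf e_i,\boldsymbol\Lambda_j)$, where $\mathbf e_i$ is the unit vector. Compute $x$ and
   $$w=\Bigg(\frac1{2(d-1)}\sum_{\ell\in\{m,m+m_0\}}\ \sum_{i\ne j}\frac{x_i^\ell}{\mathbb Ex_i^\ell}\Bigg)^{-1},$$
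   where the expectations are the nominal ones in (2).

   (b) Compute $s_\pm$ from (5) and put $q_\pm=Q_j(s_\pm)$. With $U$ uniform, set
   $$Y_j=\mu_j-\sigma\Phi^{-1}\big(q_-+U(q_+-q_-)\big),\qquad Y_i=V_i+(1-a_{ji})Y_j\quad(i\ne j).$$

   (c) Set $H=q_-+(q_+-q_-)\mathbb I(E_j)$ and
   $$Z_j=A_{j,m}+w\,\big(H-T_{j,m}(x)\big).$$

2. For each $j\notin J$, sample $\mathbf Y$ given $X_j>b/d$, and set $Z_j=\mathbb P(X_j>b/d)\,\mathbb I(E_j)$. If that probability is zero, set $Z_j=0$.

3. Return $Z=Z_1+\dots+Z_d$.

**Proposition 1.** *Under the convention, for $m\ge1$ and $b\ge b_0$, Algorithm 1 costs at most $Cm^{d+1}$, is unbiased, and satisfies*
$$|Z/\alpha(b)-1|\le e^{Cm^2}(Lb^{-\kappa})^m\quad\text{a.s.}$$

*Proof.* Let $j\in J$. Shifting the mean of $\mathbf V$ by $\ell\boldsymbol\Lambda_j\mathbf e_i$ multiplies its law by $x_i^\ell/\mathbb Ex_i^\ell$, even when $\boldsymbol\Lambda_j$ is singular. So $w$ is the likelihood ratio of step (a).

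Step (b) samples $s=L-Y_j$ conditionally on $s_-<s<s_+$. By the inclusions in Lemma 1, the conditional mean of $H$ given $x$ is $\mathbb P(E_j\mid x)$. Hence $Z_j$ has mean $\mathbb P(E_j)$. The same is true for $j\notin J$, because $E_j\subset\{X_j>b/d\}$. Thus $Z$ is unbiased.

For $\ell\in\{m,m+m_0\}$ and each $i$ we have $wx_i^\ell\le2d\,\mathbb Ex_i^\ell$. By (8), $wr^\ell\le2dR_\ell$. Since $H\in[q_-,q_+]$, Lemma 1 gives
$$|Z_j-A_{j,m}|\le Cp_j(R_m+b^\gamma R_{m+m_0}),\qquad j\in J.$$
For $j\notin J$ we have $0\le Z_j\le e^{-cL^2}\alpha(b)$. Lemma 2 now bounds $|Z-A_m(b)|$, and Theorem 1 bounds $|A_m(b)-\alpha(b)|$. Adding the two bounds proves the error estimate.

There are at most $m^{d-1}$ multi-indices with $|k|<m$. For each one, the polynomial factor in (3) is obtained from fewer than $m$ updates
$$P\mapsto\big(k\cdot\mathbf a_j-l+(L-\mu_j)/\sigma^2\big)P-P',$$
at total cost $O(m^2)$. The bracket costs $O(m)$. All sampling is by inversion and has bounded cost. □

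**Remark 1.** The number of multi-indices is also at most $d^{m-1}$, so for fixed $m$ the operation count is polynomial in $d$. Any fixed $m>K/\kappa$ gives relative error $o(b^{-K})$.

### 3.1 Higher Accuracy via a Randomly Shifted Grid

The bound in Proposition 1 stops improving when $m$ reaches the order of $L$. Beyond that point we combine two classical devices: the random shift of Cranley and Patterson (1976), and the exponential accuracy of the trapezoidal rule (see Trefethen and Weideman, 2014).

Let $\boldsymbol\Sigma$ be nonsingular and put $\tau^2=1/(\mathbf 1^T\boldsymbol\Sigma^{-1}\mathbf 1)$. Regressing $\mathbf Y$ on $\mathbf 1^T\boldsymbol\Sigma^{-1}\mathbf Y$ gives
$$\mathbf Y=\boldsymbol\mu+\tau\xi_0\mathbf 1+\mathbf B\xi,\qquad \mathbf B\mathbf B^T=\boldsymbol\Sigma-\tau^2\mathbf 1\mathbf 1^T,$$
where $(\xi_0,\xi)$ is standard normal in $\mathbb R\times\mathbb R^{d-1}$. Define
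$$\Psi(\xi)=\log\sum_ie^{\mu_i+(\mathbf B\xi)_i},\qquad G(\xi)=\Phi\Big(\frac{\Psi(\xi)-L}\tau\Big),\qquad F(\xi)=G(\xi)\prod_{l=1}^{d-1}\varphi(\xi_l).$$
Then $G(\xi)=\mathbb P(S_d>b\mid\xi)$, so $\alpha(b)=\int F$.

**Algorithm 2** (level $n$)

1. Put $h=n^{-2}$. Sample $\mathbf U$ uniformly on $(0,1)^{d-1}$, and independently $\zeta\sim N(0,2\mathbf I_{d-1})$.

2. Return
$$\widetilde Z=h^{d-1}\sum_{k\in\{-n^3,\dots,n^3-1\}^{d-1}}F\big(h(k+\mathbf U)\big)+2^{(d-1)/2}e^{-\|\zeta\|_2^2/4}G(\zeta)\,\mathbb I(\|\zeta\|_\infty>n).$$

**Proposition 2.** *Let $\boldsymbol\Sigma$ be nonsingular and $d\ge2$. For all integers $n\ge1$ and all $b>0$, Algorithm 2 costs at most $Cn^{3(d-1)}$, is unbiased, and satisfies $|\widetilde Z-\alpha(b)|\le Ce^{-cn^2}$ a.s.*

*Proof.* The cost is clear. The two terms of $\widetilde Z$ have means equal to the integrals of $F$ over $[-n,n]^{d-1}$ and over its complement. So $\widetilde Z$ is unbiased.

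Choose $\eta>0$ with $\eta\max_i\sum_l|B_{il}|<\pi/4$. For $\|\operatorname{Im}\xi\|_\infty\le\eta$, all terms in the sum defining $\Psi$ lie in the sector $|\arg z|<\pi/4$. Hence $\Psi$ is holomorphic there, with $|\operatorname{Im}\Psi|\le\pi/4$. For real $u,v$ we have $|\Phi(u+iv)|\le1+|v|e^{v^2/2}$. Consequently
$$|F(\xi)|\le Ce^{-\|\operatorname{Re}\xi\|_2^2/2}$$
on this strip, uniformly in $b$.

Shifting contours bounds the Fourier transform by $|\widehat F(\omega)|\le Ce^{-\eta\|\omega\|_1}$. Poisson summation then gives
$$\Big|h^{d-1}\sum_{k\in\mathbb Z^{d-1}}F\big(h(k+\mathbf U)\big)-\alpha(b)\Big|\le\sum_{l\in\mathbb Z^{d-1}\setminus\{0\}}|\widehat F(2\pi l/h)|\le Ce^{-2\pi\eta n^2}.$$
The grid points omitted from $\widetilde Z$ have norm at least $n$. Their contribution is at most
$$Ce^{-n^2/4}\,h^{d-1}\sum_ke^{-\|h(k+\mathbf U)\|_2^2/4}\le Ce^{-n^2/4}.$$
The second term of $\widetilde Z$ is also at most $Ce^{-n^2/4}$. □

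The two propositions combine into our main result.

**Theorem 2.** *There are constants $c,C,b_0$, depending only on $\boldsymbol\mu$ and $\boldsymbol\Sigma$, such that in each case below an algorithm returns $Z$ with*
$$\mathbb EZ=\alpha(b)\qquad\text{and}\qquad|Z/\alpha(b)-1|\le b^{-K}\ \text{ a.s.}$$

*(i) $\boldsymbol\Sigma\ne0$ is arbitrary, $b\ge b_0$ and $1\le K\le c\log b$. The cost is at most $CK^{d+1}$.*

*(ii) $\boldsymbol\Sigma$ is nonsingular, $d\ge2$, $b\ge2$ and $K\ge1$. The cost is at most $CK^{3(d-1)}$.*

*In particular, $\operatorname{Var}Z/\alpha(b)^2\le b^{-2K}$ in both cases.*

*Proof.* (i) Merge terms so that the convention holds, the case of one remaining term being explicit. Run Algorithm 1 with $m=\lceil2K/\kappa\rceil$. If $c$ is small and $b_0$ is large, the constant $C$ of Proposition 1 satisfies $Cm+\log L\le\kappa L/2$. The relative error is then at most $b^{-\kappa m/2}\le b^{-K}$.

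(ii) In the range of (i), use that algorithm and note that $d+1\le3(d-1)$. Outside that range we have $L\le CK$. Since $\alpha(b)\ge\mathbb P(X_1>b)\ge e^{-C(1+L^2)}$, we get $b^{-K}\alpha(b)\ge e^{-CK^2}$. Algorithm 2 with $n=\lceil C'K\rceil$, for a large constant $C'$, has absolute error below this value. □

**Remark 2.** In case (ii), take $K$ proportional to $\log b$. For any fixed $q>0$, this gives relative error at most $\alpha(b)^q$ at cost $O((\log b)^{3(d-1)})$.

## 4 The Limit at Bounded Cost

Throughout this section $\boldsymbol\Sigma$ is nonsingular and $d\ge2$. We show that the cost in Theorem 2 must tend to infinity with $K$.

The idea is that a short computation produces a function satisfying an algebraic differential equation, whereas the expansion of $\alpha$ diverges too quickly to satisfy one. Lemma 4 below is a version of classical closure properties (see Rubel, 1989). Asymptotic series were used to prove non-definability results by van den Dries, Macintyre and Marker (1997).

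We use two published theorems.

* **Maillet (1903); see also Malgrange (1989).** If a formal power series $y=\sum y_nz^n$ satisfies $R(z,y,y',\dots,y^{(q)})=0$ for a nonzero polynomial $R$, then $|y_n|\le B^n(n!)^B$ for some $B$ and all $n\ge1$.
* **Wilkie (1999).** The real field expanded by the Pfaffian functions, which include $\exp$ and $\Phi$, is o-minimal. Thus every definable subset of $\mathbb R$ is a finite union of points and intervals, and every definable function on a half-line is eventually monotone. Inverses and derivatives of definable functions are definable.

We first normalize the expansion. Let $\mu_*=\max_{j\in J}\mu_j$, let $f_*$ be the $N(\mu_*,\sigma^2)$ density, and put $\delta_j=(\mu_*-\mu_j)/\sigma^2$. Then $f_j(L)=\theta_je^{-\delta_jL}f_*(L)$ for constants $\theta_j>0$. Theorem 1 with $m=1$ shows that $\alpha(b)$ is of exact order $f_*(L)/L$.

For $j\in J$ and $|k|\ge1$, the function
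$$t_{j,k}(L)=L\,c_{j,k}(L)\,\mathbb Ex^k/f_*(L)$$
equals $e^{-(\delta_j+k\cdot\mathbf a_j)L}$ times a polynomial of degree $|k|$. The leading coefficient of that polynomial is
$$\theta_j\sigma^{2-2|k|}\exp\big(k\cdot\boldsymbol\nu_j+\tfrac12k^T\boldsymbol\Lambda_jk\big)/k!>0.\tag{9}$$

Let $\delta=\min\{\delta_j:j\in J,\ \min_ia_{ji}=\kappa\}$. Call $(j,k)$ *exceptional* if $\delta_j<\delta$ and $\delta_j+k\cdot\mathbf a_j-\kappa|k|\le\delta$. There are finitely many such pairs, because $\delta_j<\delta$ forces $a_{ji}>\kappa$ for all $i$. Every other pair satisfies
$$\delta_j+k\cdot\mathbf a_j-\delta\ge\kappa|k|.\tag{10}$$
Equality holds exactly when $\delta_j=\delta$ and $k$ is supported on $\{i:a_{ji}=\kappa\}$.

Let $\mathcal R$ be the ring of formal sums $\sum_{\lambda\ge0}u_\lambda(L)e^{-\lambda L}$ with the following two properties: each bounded interval contains finitely many exponents $\lambda$, and each $u_\lambda$ is a real polynomial of degree at most $\lambda/\kappa$. This ring is closed under termwise differentiation. By (10), it contains
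$$\mathcal F=\sum_{(j,k)\text{ not exceptional}}e^{\delta L}t_{j,k}(L).$$
Write $\mathcal F_\beta$ for the finite part of $\mathcal F$ with exponents $\lambda\le\beta$. For a function $g$ of $L$, define
$$\mathcal Tg=e^{\delta L}\Bigg[\frac{L}{f_*(L)}\Big(g-\sum_{j\in J}p_j\Big)-\sum_{(j,k)\text{ exceptional}}t_{j,k}\Bigg].$$
Regard $\alpha$ as a function of $L$. Theorem 1, with $m$ large, gives
$$\mathcal T\alpha=\mathcal F_\beta+O(e^{-\beta L})\qquad\text{for every }\beta>0.\tag{11}$$

**Lemma 3.** *For every nonzero real polynomial $P$, the element $P(\mathcal F,\mathcal F',\dots,\mathcal F^{(q)})$ of $\mathcal R$ is nonzero.*

*Proof.* Define $\pi:\mathcal R\to\mathbb R[[z]]$ termwise. It sends $L^ne^{-n\kappa L}$ to $z^n$, and it sends $L^ne^{-\lambda L}$ to $0$ when $\lambda>n\kappa$. The quantity $\lambda-n\kappa$ is nonnegative and adds under multiplication, so $\pi$ is a ring homomorphism. Differentiating a monomial shows that $\pi(g')=D\pi(g)$, where $D=-\kappa z\,d/dz$.

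If the lemma fails, $y=\pi(\mathcal F)$ satisfies $P(y,Dy,\dots,D^qy)=0$. The passage from $(y,y',\dots,y^{(q)})$ to $(y,Dy,\dots,D^qy)$ is an invertible triangular linear substitution over $\mathbb R(z)$. The equation is therefore nontrivial, and Maillet's theorem applies.

On the other hand, $y_n$ is the sum of the positive numbers (9) over the pairs with $|k|=n$ and equality in (10). Choose $j,i$ with $\delta_j=\delta$ and $a_{ji}=\kappa$, and keep only $k=n\mathbf e_i$. This gives
$$y_n\ge\theta_j\sigma^{2-2n}\exp\big(n\,\mathbb EV_i+\tfrac12n^2\operatorname{Var}V_i\big)/n!.$$
Nonsingularity gives $\operatorname{Var}V_i>0$, which contradicts Maillet's bound. □

A *scheme* is a finite list of instructions. Each instruction either introduces a real constant, whose value is left unspecified, or applies one of $+,-,\times,\div,\exp,\log,\Phi,\Phi^{-1}$ to $L$ or to earlier entries. There are finitely many schemes of each length. Once values are assigned to the constants, the last entry is a definable function of $L$. It is analytic on every open interval on which all the instructions are defined.

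**Lemma 4.** *For each scheme there is a nonzero polynomial $P$ such that, whatever the values of the constants, the last entry $g$ satisfies $P(g,g',\dots,g^{(q)})=0$ on every such interval.*

*Proof.* List $L$ and all the entries. Add to the list

- $1/v$ for each entry of the form $u/v$ or $\log v$;
- $\varphi(v)$ for each entry $\Phi(v)$;
- $1/\varphi(u)$ for each entry $u=\Phi^{-1}(v)$.

Suppose the list now has $q$ members. Use the chain rule together with
$$(1/v)'=-v'/v^2,\qquad \varphi(v)'=-v\varphi(v)v',\qquad (1/\varphi(u))'=uu'/\varphi(u).$$
Induction shows that the derivative of each member is a polynomial in the members. Constants are members with derivative zero, so these polynomials depend only on the scheme. Thus $g,g',\dots,g^{(q)}$ are given by $q+1$ fixed polynomials in $q$ variables, and these are algebraically dependent. □

**Lemma 5.** *For each $N$ there is $K$ with the following property. If $g$ is given by a scheme of length at most $N$, with any constants, then the set of $L$ at which $g$ is defined and $|g/\alpha-1|\le e^{-KL}$ is bounded above.*

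*Proof.* The functions $\mathcal Tg$ are given by finitely many schemes, since $\mathcal T$ adds a fixed number of instructions. Take their polynomials $P$ from Lemma 4. By Lemma 3, each $P(\mathcal F,\mathcal F',\dots)$ has a smallest exponent $\lambda_P$ with nonzero coefficient. Choose $\beta>\max_P\lambda_P$ and put $K=\beta+\delta$.

Suppose the set in question is unbounded above, and let $\Delta=\mathcal Tg-\mathcal F_\beta$. By (11) and the boundedness of $L\alpha/f_*$, there is a constant $B$ such that $|\Delta(L)|\le Be^{-\beta L}$ for arbitrarily large $L$. This inequality defines a definable set, so it holds on a half-line.

The derivative $\Delta'$ is eventually monotone. Hence $\Delta'(L)$ lies between $\Delta(L)-\Delta(L-1)$ and $\Delta(L+1)-\Delta(L)$, and so $\Delta'=O(e^{-\beta L})$. Repeating the argument gives the same bound for each higher derivative. Since $\mathcal F_\beta$ and its derivatives are bounded as $L\to\infty$,
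$$0=P\big(\mathcal Tg,(\mathcal Tg)',\dots\big)=P(\mathcal F_\beta,\mathcal F_\beta',\dots)+O(e^{-\beta L}).$$
The finite sum $P(\mathcal F_\beta,\mathcal F_\beta',\dots)$ agrees with $P(\mathcal F,\mathcal F',\dots)$ in all exponents up to $\beta$. It is therefore asymptotic to $u(L)e^{-\lambda_PL}$ for a nonzero polynomial $u$. This contradicts $\lambda_P<\beta$. □

**Theorem 3.** *Let $\boldsymbol\Sigma$ be nonsingular and $d\ge2$. For every $N$ there is $K=K(N,\boldsymbol\mu,\boldsymbol\Sigma)$ such that the output $Z(b)$ of any algorithm satisfies*
$$\lim_{b\to\infty}\mathbb P\big(\text{cost}\le N,\ |Z(b)/\alpha(b)-1|\le b^{-K}\big)=0.$$
*In particular, if the expected cost is at most $N/2$ for all large $b$, then*
$$\liminf_{b\to\infty}\ b^{2K}\,\mathbb E\big(Z(b)/\alpha(b)-1\big)^2\ge\tfrac12.$$

*Proof.* Fix the sequence of uniform draws and treat its terms as constants. The algorithm then has finitely many paths of at most $N$ steps. Along each path, the output is a function of $L$ given by a scheme whose length is bounded in terms of $N$. By Lemma 5, with $K$ depending only on that bound and on $\boldsymbol\mu,\boldsymbol\Sigma$, the displayed event fails for all sufficiently large $b$. Dominated convergence proves the first claim. For the second, Markov's inequality gives $\mathbb P(\text{cost}\le N)\ge1/2$. □

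## 5 Comparisons and Examples

The ISVE estimator is a sum of two independent unbiased estimators. One estimates $\mathbb P(\max_iX_i>b)$. The other estimates
$$\alpha_2(b)=\mathbb P\big(S_d>b,\ \max_iX_i\le b\big)$$
by importance sampling from $N(\boldsymbol\mu,\boldsymbol\Sigma/(1-\theta))$. No choice of $\theta$ gives the rates of Theorem 2.

**Proposition 3.** *Let $\boldsymbol\Sigma$ be nonsingular and $d\ge2$, and put $\lambda_1=\min_{j\in J,\,i\ne j}(\delta_j+a_{ji})\le2$. For any $\theta=\theta(b)\in[0,1)$ and $b\ge b_0$, the coefficient of variation of ISVE is at least $cLb^{-\lambda_1}$.*

*Proof.* The sampling law gives the orthant $\{\mathbf Y\le\boldsymbol\mu\}$ a positive probability that does not depend on $\theta$. For large $b$ the second estimator vanishes there, so its variance is at least $c\,\alpha_2(b)^2$.

Next, $\alpha_2(b)\ge\alpha(b)-\sum_i\mathbb P(X_i>b)$. Apply (1) and Theorem 1 with $m\kappa>\lambda_1$. The terms with $|k|=1$ are positive, and their sum has exact order $Lb^{-\lambda_1}\alpha(b)$. The other terms and the remainder have smaller order. □

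**Example 1.** Take $\boldsymbol\mu=0$, unit variances and common correlation $\rho\in(-1/(d-1),1)$. Then $\kappa=\lambda_1=1-\rho$, and
$$\begin{aligned}A_3(b)={}&d\,\Phi(-L)+d(d-1)\,e^{(1-\rho^2)/2}\,\varphi(L)\,b^{-(1-\rho)}\\&+\tfrac12d(d-1)\Big(e^{2(1-\rho^2)}+(d-2)e^{1+\rho-2\rho^2}\Big)(L+1-2\rho)\,\varphi(L)\,b^{-2(1-\rho)}.\end{aligned}$$
The second term agrees with formula (1.2) of Kortschak and Hashorva (2014). The coefficient of variation of ISVE is at least $cLb^{-(1-\rho)}$, whereas Algorithm 1 has relative error $O(L^mb^{-m(1-\rho)})$ for any fixed $m$.

**Example 2.** In the high-correlation test case of Asmussen et al. (2011), $d=10$, $\mu_i=i-10$, $\Sigma_{ii}=i$ and all correlations equal $0.9$. Here $\lambda_1=1-0.9^{3/2}<0.15$. So ISVE has coefficient of variation eventually above $b^{-0.15}$, while Theorem 2 gives any prescribed power.

These comparisons are asymptotic and assume exact arithmetic. We have not run numerical experiments, and the constants may be large when $d$ is large or $\kappa$ is small. Theorem 3 shows that the minimal cost of the rate $b^{-K}$ tends to infinity with $K$, but its exact order of growth remains open.
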